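# The Price of Not Knowing the Number of Defectives in Sparsity-Constrained Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group testing seeks the defective members of a population of $n$ items, using tests that each report whether a chosen pool contains a defective. Suppose that every item may join at most $\gamma$ tests, where $\gamma\ge2$ is fixed. If the number $d$ of defectives is known, then two stages of testing achieve the optimal order $d(n/d)^{1/\gamma}$. We ask how many stages are needed when $d$ is unknown. For deterministic algorithms, the answer is $\Theta(n^{1/\gamma})$. For randomized zero-error algorithms, it is $\log\log n/\log\frac{\gamma^2}{\gamma-1}+O(1)$. Order $\log\log n$ stages remain necessary at any fixed error probability below one, whereas three stages are known to suffice for unconstrained items. More generally, for every number of stages, we determine the optimal overhead of both kinds of zero-error algorithm up to a factor depending only on $\gamma$. We also quantify the benefit of an upper bound on $d$.

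## I. Introduction

A group test takes a pool of items and is positive exactly when the pool contains a defective. The task is to find all $d$ defectives among $n$ items with few tests. Since results take time to arrive, it also matters how many *stages* of parallel tests are used.

In the sparsity-constrained model of Gandikota *et al.* [1], each item is $\gamma$-*divisible*: it provides material for only $\gamma$ tests. Tan and Scarlett [2] found the optimal order of the number of adaptive tests when $d$ is known. They also observed that estimating $d$ draws on the same limited material, and proposed two workarounds based on an upper bound $d_{\max}$. This paper determines the unavoidable cost of not knowing $d$. That cost turns out to be governed by the number of stages.

### A. Problem Setup

Fix an integer $\gamma\ge2$. The defective set $\mathcal D\subseteq\{1,\dots,n\}$ is only known to satisfy $|\mathcal D|\le d_{\max}$, where $1\le d_{\max}\le n$. Thus $d_{\max}=n$ means no prior knowledge.

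A *deterministic $s$-stage algorithm* chooses the tests of each stage from the earlier outcomes, and outputs an estimate after at most $s$ stages. It never places an item in more than $\gamma$ tests. We write $T(\mathcal D)$ for the number of tests in its run on $\mathcal D$. A *randomized* algorithm is a distribution over deterministic ones. An algorithm has *zero error* if it is almost surely correct whenever $|\mathcal D|\le d_{\max}$.

Throughout, let
$$\beta=1-\frac1\gamma,\qquad \kappa=\frac{\beta}{\gamma}\le\frac14,\qquad N=n^{1/\gamma},\qquad B(d)=N\max\{1,d\}^{\beta}.$$
For $d\ge1$, we have $B(d)=d(n/d)^{1/\gamma}\ge d$. The *overhead* of an algorithm is
$$\max_{|\mathcal D|\le d_{\max}}\frac{\mathbb E[T(\mathcal D)]}{B(|\mathcal D|)}.$$
Let $R_{\rm det}(s)$ and $R_{\rm ran}(s)$ be the optimal overheads of deterministic and randomized zero-error $s$-stage algorithms.

### B. Related Work

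The benchmark $B(d)$ comes from the following result.

**Theorem 1** ([2, Theorems 6 and 7]). *Suppose that $d$ is known, $d\to\infty$ and $d=o(n)$. Any algorithm whose error probability is bounded away from one needs $(e^{-1}-o(1))\gamma B(d)$ tests. A deterministic zero-error $\gamma$-stage algorithm uses at most $(1+o(1))\gamma B(d)$ tests.*

Further bounds for this model appear in [3], [4]. De Bonis [5] proved related bounds when the number of positive outcomes is limited. These works assume that $d$ is known, or measure performance against a known upper bound on it.

The closest earlier work is the pair of methods for unknown $d$ in [2, Section II-B]. The first substitutes $d_{\max}$ for $d$, and has overhead of order $d_{\max}^{\beta}$. The second first tests $b\ge d_{\max}$ random bins, and is shown to use $O(b+d(n/b)^{1/(\gamma-1)})$ tests. Taking $d=1$ and $d=d_{\max}$ shows that this guarantee has overhead $\Omega(d_{\max}^{\kappa})$ for every $b$. When $d_{\max}=n$, neither method improves on individual testing.

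Without the divisibility constraint, unknown $d$ is the subject of competitive group testing [6]. Damaschke and Sheikh Muhammad [7] showed that deterministic algorithms using $O(d\log n)$ tests need $\Omega(\log d/\log\log d)$ stages. They also showed that three randomized stages attain $O(d\log(n/d))$ tests with any fixed positive error probability; see also [8]. Their algorithms estimate $d$ in one stage and then proceed as if it were known. Our results show that no such scheme is order-optimal for $\gamma$-divisible items.

### C. Overview of the Paper

- Section II treats deterministic algorithms (Theorems 2 and 3). For $d_{\max}=n$ and $1\le s\le n^{1/\gamma}$, we prove
$$R_{\rm det}(s)\asymp\Big(\frac{n^{1/\gamma}}{s}\Big)^{\beta^m/(1-\beta^m)},\qquad m=\min\{s,\gamma\}.$$
For $s\ge\gamma$, we also obtain the answer for every $d_{\max}$.
- Section III treats randomized algorithms (Theorems 4 and 6). For every $d_{\max}$ and $s\ge3$, we prove
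$$R_{\rm ran}(s)\asymp\min\big\{d_{\max},\,n^{\gamma/(\gamma^2-\gamma+1)}\big\}^{1/h_s},$$
where $h_2=\beta^{-2}$ and $h_{s+1}=(1+h_s)/\kappa$. We also settle $s=2$, and give a converse for algorithms that may err (Theorem 5).

**Notation.** The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\gamma$. In particular, $s$ and $d_{\max}$ may vary with $n$. Logarithms are natural unless indicated. A *bank* of $Q$ tests on a set of items places each of these items in one of $Q$ tests, uniformly and independently.

## II. The Deterministic Setting

In this section, $1\le s\le N$ and $m=\min\{s,\gamma\}$. For $a\ge1$, put
$$\Phi_m(a)=\prod_{i=1}^{m-1}\min\big\{a^{1-\beta^i},\,d_{\max}^{1/\gamma}\big\}.$$
We define $R^*$ in two cases:

1. If $d_{\max}=n$, then $R^*=(N/s)^{\beta^m/(1-\beta^m)}$.
2. If $s\ge\gamma$, then $R^*$ is the solution $R\ge1$ of $R^\gamma=\Phi_\gamma(RN/s)$.

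The ratio $R^\gamma/\Phi_\gamma(RN/s)$ is continuous, is at most one at $R=1$, and remains nondecreasing after division by $R$. Hence the solution in case 2 exists and is unique. For the same reason, if $R\ge1$ and $R^\gamma\gtrsim\Phi_\gamma(RN/s)$, then $R\gtrsim R^*$. The definitions agree when both apply, because
$$\sum_{i=1}^{m-1}(1-\beta^i)=m-\gamma(1-\beta^m).\tag{1}$$

### A. Converse Bound

**Theorem 2** (Deterministic Converse). *In cases 1 and 2, $R_{\rm det}(s)\gtrsim R^*$.*

*Proof.* See Section II-D. ∎

An algorithm that has seen few positive outcomes can afford few tests, so it must use large pools. The adversary waits for a stage that commits many items to such pools, and then makes those pools positive. As in [7], it keeps a small defective set consistent with its answers.

### B. Algorithm for Unknown $d$

Algorithm 1 adapts multi-stage splitting [2], [9]. Each level of splitting is spread over several stages, and the pools shrink as positive outcomes accumulate. For $s=1$, we simply test every item individually.

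> **Algorithm 1** (parameters $s\ge2$ and $A\ge N$)
>
> 1. Set $w=\lfloor\frac{s-1}{m-1}\rfloor$, $a=A/w$, $K=1$ and $U=\{1,\dots,n\}$.
> 2. For each level $i=1,\dots,m-1$:
>    - Split $U$ as evenly as possible into $w$ batches.
>    - Spend one stage on each batch. Split it as evenly as possible into $\lceil aK^\beta\rceil$ pools, test them, and add the number of positive pools to $K$.
>    - Replace $U$ by the union of the positive pools of this level.
> 3. Test the items of $U$ individually, and return the positive ones.

**Theorem 3** (Deterministic Algorithm Performance). *In cases 1 and 2, Algorithm 1 with $A=R^*N$ has overhead $\lesssim R^*$. Hence $R_{\rm det}(s)\asymp R^*$.*

*Proof.* See Section II-E. ∎

*Comparisons:* Case 2 gives $R^*=d_{\max}^{\kappa}$ whenever $d_{\max}\le N/s$, so additional stages do not help in this range. In general, $(R^*)^{\gamma^2}\ge\min\{N/s,d_{\max}\}$, while $R^*=O(1)$ if $s=\Omega(N)$. Since $R_{\rm det}$ is nonincreasing in $s$, we obtain the following.

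**Corollary 1.** *If $d_{\max}\to\infty$, however slowly, then $R_{\rm det}(s)=O(1)$ if and only if $s=\Omega(n^{1/\gamma})$.*

In contrast, Lemma 1 below shows that two stages suffice when $d$ is known.

### C. Preliminary Results

The following fact follows by induction on the stages.

**Observation.** Add to the defective set some items that lie in no negative test before stage $k$. Then the outcomes before stage $k$ and the tests of stage $k$ are unchanged.

The next lemma uses the standard two-stage argument (cf. [5]), and is included only for comparison.

**Lemma 1.** *If $d\ge1$ is known, a deterministic zero-error two-stage algorithm uses at most $2\gamma\lceil B(d)\rceil$ tests.*

*Proof.* Take $\gamma-1$ banks of $Q=\lceil B(d)\rceil$ tests. Fix $d$ tests in each bank, and let $X$ count the items lying only in these tests. Then $X$ is binomial with mean $n(d/Q)^{\gamma-1}\le Q$. Thus $\mathbb E[2^X]\le e^Q$, and $\mathbb P(X\ge(\gamma+1)Q)\le e^Q2^{-(\gamma+1)Q}$.

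There are at most $2^{(\gamma-1)Q}$ choices of tests, so some design has $X<(\gamma+1)Q$ for all of them. Run this design, and then individually test the items that lie in no negative test. ∎

**Lemma 2.** *Every zero-error algorithm has overhead $\gtrsim1$.*

*Proof.* A deterministic run is determined by the positions of its positive tests. So for each integer $u\ge1$, at most $\sum_{i\le\gamma}\binom ui\le(2u)^\gamma$ singletons are identified within $u$ tests. Every singleton needs at least one test. The average of $T(\{x\})$ over all items $x$ is therefore $\gtrsim N$, and this persists under randomization. ∎

### D. Proof of Theorem 2 (Deterministic Converse)

If $d_{\max}<2\gamma$, then $R^*\lesssim1$ and Lemma 2 applies. So assume $d_{\max}\ge2\gamma$. Take an algorithm with overhead at most $R$. By Lemma 2, we may assume $R\ge1$. Put $A=RN$ and $a=A/s\ge1$, and define
$$k_i=\min\{d_{\max},a^{\gamma(1-\beta^i)}\},\qquad b_i=\Big\lceil\frac{k_i}{4\gamma}\Big\rceil,\qquad g_i=\frac{Ak_{i-1}^\beta}{k_i}.$$
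We have $k_0=1$ and $k_i=\min\{d_{\max},ak_{i-1}^\beta\}$, so $g_i=\max\{s,Ak_{i-1}^\beta/d_{\max}\}$. All three sequences are nondecreasing.

*The invariant.* After $i$ steps, the adversary holds disjoint sets $H,U$ and integers $\sigma,\ell\ge i$, with $\ell\le\gamma$, such that:

- $|H|\le\ell b_i$;
- in the first $\sigma$ stages of the run on $H$, every item of $U$ lies in at least $\ell$ tests, and in no negative test.

Initially $H=\emptyset$, $U$ contains all items, and $i=\sigma=\ell=0$. The invariant gives $|H|+1\le d_{\max}/4+\gamma+1\le d_{\max}$.

*One step.* Suppose that $U\ne\emptyset$. Every $x\in U$ lies in a negative test of the run on $H$, since otherwise $H$ and $H\cup\{x\}$ would be indistinguishable. Hence $\sigma<s$ and $\ell<\gamma$, and so $i+1\le m$.

The run on $H$ has $\lesssim Ak_i^\beta=g_{i+1}k_{i+1}$ tests. Divide the tests of each stage into as few blocks of size at most $b_{i+1}$ as possible. The total number of blocks is at most $T(H)/b_{i+1}+s\lesssim g_{i+1}$.

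For $x\in U$, consider the first stage in which $x$ lies in a negative test. The *signature* of $x$ is the set of blocks of that stage that hold a negative test containing $x$. Its size is between $1$ and $\gamma-\ell$. By the pigeonhole principle, some signature, of size $j$ say, is shared by a nonempty set $U'\subseteq U$ with
$$|U'|\gtrsim\frac{|U|}{g_{i+1}^{\,j}}\ge\frac{|U|}{\prod_{r=\ell+1}^{\ell+j}g_{\min\{r,m\}}}.\tag{2}$$

Let $\tau>\sigma$ be the stage of this signature. Form $H'\subseteq U'$ by choosing one item from each negative test of stage $\tau$ that meets $U'$. Then $|H'|\le jb_{i+1}$. By the Observation, the run on $H\cup H'$ uses the same tests up to and including stage $\tau$. All of those that meet $U'$ are now positive. Thus $(H\cup H',\,U'\setminus H',\,\tau,\,\ell+j)$ satisfies the invariant for $i+1$.

*Conclusion.* Repeat the step as long as $|U'\setminus H'|\ge|U'|/2$. At most $m$ steps are possible, so some step has $|U'|<2|H'|\lesssim k_m$. Multiplying the bounds (2) gives
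$$n\lesssim k_m\prod_{r=1}^{\gamma}g_{\min\{r,m\}}.\tag{3}$$

In case 2, the right-hand side equals $A^\gamma\prod_{r=1}^{\gamma-1}k_r^{-1/\gamma}=A^\gamma/\Phi_\gamma(a)$. Hence $R^\gamma\gtrsim\Phi_\gamma(RN/s)$, and so $R\gtrsim R^*$.

In case 1, either $k_m=n$ or $g_1=\dots=g_m=s$. Either way, $n\lesssim s^\gamma a^{\gamma(1-\beta^m)}$, which rearranges to $R\gtrsim R^*$. ∎

### E. Proof of Theorem 3 (Deterministic Algorithm Performance)

For $s=1$ we have $R^*N=n$, so assume $s\ge2$. The algorithm has zero error, uses at most $s$ stages, and tests each item at most $m$ times. Also $w\asymp s$ and $a\ge1$.

Let $d=|\mathcal D|$ and $\bar d=\max\{1,d\}$. The pools of one level are disjoint, so $K\lesssim\bar d$ throughout. Step 2 therefore uses $\lesssim A\bar d^{\beta}$ tests.

For a batch $b$, let $K_b$ be the value of $K$ before it is tested, and let $P_b$ be its number of positive pools. Put $S_i=\sum_bP_b/K_b^\beta$, where the sum is over the batches of level $i$. A pool of batch $b$ has at most $|U|/(AK_b^\beta)+1$ items. So level $i$ replaces $|U|$ by at most $\min\{1,S_i/A\}|U|+d$. The number of tests in Step 3 is thus at most
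$$nA^{-(m-1)}\prod_{i=1}^{m-1}S_i+\gamma d.\tag{4}$$
We claim that
$$\prod_{i=1}^{m-1}S_i\lesssim\Phi_m(a)\,\bar d^{\beta}.\tag{5}$$

Let $M_i$ be the value of $K$ after level $i$, with $M_0=1$. Let $M=M_{m-1}\lesssim\bar d\le d_{\max}$. Call a batch a *jump* if $P_b>K_b$. Any other batch satisfies
$$P_b/K_b^\beta\le2\int_{K_b}^{K_b+P_b}u^{-\beta}\,du,$$
so these batches contribute $\lesssim M_i^{1/\gamma}$ to $S_i$. A jump contributes at most $\min\{2a,P_b/M_{i-1}^\beta\}$.

Each jump more than doubles $K$. So there are at most $\log_2M$ jumps, and the jumps of level $i$ satisfy $\sum P_b^\nu\lesssim M_i^\nu$ for every $\nu\in[\frac14,1]$.

*The case $M\le a^\gamma$.* Here $M_i^{1/\gamma}\le\min\{a,M_i/M_{i-1}^\beta\}$. Bounding each minimum by a weighted geometric mean gives
$$S_i\lesssim a^{1-\nu_i}\big(M_i/M_{i-1}^\beta\big)^{\nu_i}\qquad\text{for any }\nu_i\in[\tfrac14,1].$$
Let $\ell$ be the number of $i\in\{1,\dots,m-1\}$ with $a^{1-\beta^i}\le d_{\max}^{1/\gamma}$. Choose $\nu_i=\beta^{\ell+1-i}$ for $i\le\ell$, and $\nu_i=1$ for $\ell<i\le m$. These values are admissible since $\beta^\gamma\ge\frac14$. Then
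$$\prod_{i=1}^{m-1}S_i\lesssim M^\beta\prod_{i=1}^{\ell}a^{1-\beta^i}\prod_{i=1}^{m-1}M_i^{\nu_i-\beta\nu_{i+1}}.$$
The last exponent is $0$ for $i\le\ell$ and $1/\gamma$ for $i>\ell$. Since $M_i\lesssim d_{\max}$, this proves (5).

*The case $M>a^\gamma$.* Here $d_{\max}\gtrsim a^\gamma$, so $\Phi_m(a)\gtrsim a^{1/\gamma}$. Moreover,
$$S_i\lesssim M^{1/\gamma}+a\log M\lesssim M^{1/\gamma}(1+\log a).$$
Hence $\prod_iS_i\lesssim M^\beta(1+\log a)^\gamma\lesssim M^\beta a^{1/\gamma}$, which again proves (5).

Finally, $n\Phi_m(a)\lesssim A^m$. In case 2, this follows from the definition of $R^*$. In case 1, (1) gives $n\Phi_m(a)/A^m\lesssim s^{\gamma-m}\lesssim1$. Since $d\le B(d)\le A\bar d^\beta$, the quantity (4) is $\lesssim A\bar d^\beta=R^*B(d)$. ∎

## III. The Randomized Setting

Recall that $h_2=\beta^{-2}$ and $h_{s+1}=(1+h_s)/\kappa$, so that $h_s\asymp\kappa^{-s}$. Define
$$d_2^*=N^{1/(1-\beta^2)}=n^{\gamma/(2\gamma-1)},\qquad d_s^*=N^{1/(1-\kappa)}=n^{\gamma/(\gamma^2-\gamma+1)}\quad(s\ge3).$$
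Note that $d_s^*\le d_2^*\le n^{2/3}$. For $s\ge2$, put
$$\Lambda=\min\{d_{\max},d_s^*\},\qquad L=\Lambda^{1/h_s},\qquad J=s-2,\qquad\Delta_j=L^{h_{j+2}}\quad(0\le j\le J).$$
These quantities satisfy
$$\Delta_0^{\beta^2}=L,\qquad\Delta_j^\kappa=L\Delta_{j-1},\qquad\Delta_J=\Lambda.\tag{6}$$

### A. Converse Bounds

**Theorem 4** (Randomized Converse). *For all $s\ge2$, $R_{\rm ran}(s)\gtrsim L$.*

*Proof.* See Section III-D. ∎

The recursion (6) has a simple interpretation. While $d$ might be as large as $\Delta_j$, an algorithm with overhead $L$ can afford to test only a fraction of about $L\Delta_j^{-\kappa}=1/\Delta_{j-1}$ of the items. If these are all negative, it learns only that $d$ is at most about $\Delta_{j-1}$. Similar doubly exponential schedules govern batched bandit problems [10].

Allowing errors does not remove this obstacle.

**Theorem 5** (Converse with Errors). *Fix $\epsilon\in[0,1)$ and $R\ge1$. Suppose that a randomized $s$-stage algorithm has overhead at most $R$, and error probability at most $\epsilon$ whenever $|\mathcal D|\le d_{\max}$. Then, as $d_{\max}\to\infty$,*
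$$s\ge(1-\epsilon-o(1))\,\frac{\log\log d_{\max}}{\log(1/\kappa)}.$$

*Proof.* See Section III-E. ∎

### B. Algorithm for Unknown $d$

Algorithm 2 scouts disjoint random samples of rapidly growing size. It estimates $d$ from the smallest random label held by a defective, an idea from probabilistic counting [11].

Let $z_j=2^{-j}/\Delta_j$ for $0\le j<J$, and let $z_J=0$. For $1\le j\le J$, cut the window $W_j=(z_j,z_{j-1}]$ into $t_j=\lceil2^{-j}LN\rceil$ equal intervals. Cut these further at the points $2^{-i}$, for $1\le i\le\lceil\log_2n\rceil$. All intervals are open on the left and closed on the right.

> **Algorithm 2**
>
> 1. Give the items independent uniform labels in $(0,1]$, and set $\widehat d=1$.
> 2. For $j=J,J-1,\dots,1$, spend one stage testing, for each interval of $W_j$, the pool of items labeled in it. If some pool is positive, let $1/\widehat d$ be the right endpoint of the leftmost positive interval, and leave the loop.
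> 3. Set $Q=\lceil LN\widehat d^{\,\beta}\rceil$. In one stage, run $\gamma-1$ banks of $Q$ tests on the untested items, and $\gamma-2$ separate banks of $Q$ tests on the items of the positive pools.
> 4. Individually test every item that lies in no negative test, and return the positive ones.

**Theorem 6** (Randomized Algorithm Performance). *For all $s\ge2$, $R_{\rm ran}(s)\lesssim L$. Hence $R_{\rm ran}(s)\asymp\min\{d_{\max},d_s^*\}^{1/h_s}$.*

*Proof.* See Section III-F. ∎

Since $\log\Lambda\asymp\log d_{\max}$ and $h_s\asymp\kappa^{-s}$, we obtain the following.

**Corollary 2.** *Fix a sufficiently large constant $R$, and let $d_{\max}\to\infty$. The least $s$ with $R_{\rm ran}(s)\le R$ is*
$$\frac{\log\log d_{\max}}{\log\big(\gamma^2/(\gamma-1)\big)}+O(1).$$

*Comparisons:* Randomization cannot help a zero-error algorithm with one stage, since the number of tests does not depend on $\mathcal D$. For $d_{\max}=n$ and fixed $s\ge2$, the optimal overhead is $\Theta(n^c)$, with $c$ as follows.

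| | $s=2$ | $s=3$ | $s=4$ |
|---|---|---|---|
| $\gamma=2$, deterministic | $1/6$ | $1/6$ | $1/6$ |
| $\gamma=2$, randomized | $1/6$ | $1/30$ | $1/126$ |
| $\gamma=3$, deterministic | $4/15$ | $8/57$ | $8/57$ |
| $\gamma=3$, randomized | $4/15$ | $8/273$ | $16/2625$ |

### C. Preliminary Definitions and Results

Fix a deterministic $s$-stage algorithm. Its *null run* is its run on $\emptyset$. Let $F_k$ be the fraction of items tested in the first $k$ stages of the null run, with $F_0=0$.

**Lemma 3.** *Suppose that the algorithm has zero error and $|\mathcal D|\le d_{\max}-\gamma-1$. In the run on $\mathcal D$, let $U$ be the set of items lying in no negative test before stage $k$. Let $x\in U\setminus\mathcal D$. If $k=s$, or if $x$ has joined $\gamma$ tests by the end of stage $k$, then some test of stage $k$ meets $U$ exactly in $\{x\}$.*

*Proof.* Otherwise, choose another item of $U$ from each test of stage $k$ that contains $x$. This gives a set $G$ of at most $\gamma$ items. By the Observation, the runs on $\mathcal D\cup G$ and $\mathcal D\cup G\cup\{x\}$ agree with the run on $\mathcal D$ before stage $k$. They agree with each other in stage $k$ by the choice of $G$. Since $x$ is never tested again, they have the same output, a contradiction. ∎

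The next lemma refines the counting bound of [2, Theorem 5] by treating one stage separately. Let $c_0=(6e)^{-\gamma}$.

**Lemma 4.** *Let $\mathcal D$ be uniformly random of size $d$, where $1\le d\le d_{\max}$. Let $\alpha,\alpha'\ge1$ and $f\in(0,1]$. Assume that $T(\emptyset)\le\alpha N$ and $\mu:=fd\le\alpha N$. Suppose that a stage $k$ satisfies one of the following.*

*(a) $F_k-F_{k-1}\ge f$ and $\alpha(\alpha')^{\gamma-1}\le c_0(fd^{\kappa})^\gamma$.*

*(b) The algorithm has zero error, $k=s-1$, $d\le d_{\max}-\gamma-1$, $1-F_{k-1}-\alpha N/n\ge f$, and $\alpha^{\gamma-1}\alpha'\le c_0(fd^{\beta^2})^\gamma$.*

*Then*
$$\mathbb P\big(\text{the output is correct and }T(\mathcal D)\le\alpha'B(d)\big)\le dF_{k-1}+6/\mu.$$

*Proof.* We may assume $\mu>6$, so that $fn>6$. Put $t=\alpha N$ and $t'=\alpha'B(d)$. Both are at least $\mu$.

Choose a set $V$ of $\lceil fn\rceil$ items that are untested before stage $k$ of the null run. In case (a), choose items tested in stage $k$. In case (b), choose items lying in at most $\gamma-1$ tests of stage $k$. This is possible because, by Lemma 3 applied to the null run, at most $t$ items lie in $\gamma$ such tests.

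Write $H=\mathcal D\setminus V$, $S=\mathcal D\cap V$ and $y=|S|$. With probability at least $1-dF_{k-1}$, the set $H$ avoids all items tested before stage $k$ of the null run. Stage $k$ then uses the same tests as in the null run. The variable $y$ is hypergeometric, with mean in $[\mu,7\mu/6]$ and variance at most its mean. By Chebyshev's inequality, $\mu/2\le y\le2\mu$ with probability at least $1-4/\mu$.

Condition on a value of $H$ for which both events hold. Then $S$ is uniform over at least $(fn/y)^y$ sets. Call $S$ *good* if the algorithm is correct on $H\cup S$ within $t'$ tests. We use the fact that a set of size at most $u$ has at most $(e(y+u)/y)^{ry}$ subsets of size at most $ry$, for each integer $r\ge1$.

In case (a), record one stage-$k$ test for each item of $S$. This gives a set of at most $y$ tests out of at most $t$. Also record the positions of all other tests meeting $S$. This gives a set of at most $(\gamma-1)y$ positions out of at most $t'$. Together with $H$, these two sets determine the run, and hence determine a good $S$. The fraction of good sets is therefore at most
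$$\left(\frac{e^\gamma(y+t)(y+t')^{\gamma-1}}{fn\,y^{\gamma-1}}\right)^y\le\left(\frac{t\,(t')^{\gamma-1}}{2c_0\,nf^\gamma d^{\gamma-1}}\right)^y\le2^{-y}.\tag{7}$$
The last step uses $\gamma-1-\beta(\gamma-1)=\gamma\kappa$.

In case (b), record the at most $(\gamma-1)y$ tests of stage $s-1$ that meet $S$. Together with $H$, they determine the set $U$ of items lying in no negative test before stage $s$. For good $S$, Lemma 3 gives $|U\cap V|\le y+t'$. So there are at most $(e(y+t')/y)^y$ choices of $S\subseteq U\cap V$. This gives (7) with $t$ and $t'$ interchanged, where the last step now uses $\gamma-1-\beta=\gamma\beta^2$.

In both cases, $2^{-y}\le2^{-\mu/2}\le2/\mu$, which completes the proof. ∎

### D. Proof of Theorem 4 (Randomized Converse)

Let $c>0$ be sufficiently small in terms of $\gamma$. By Lemma 2, we may assume that $L$ is sufficiently large in terms of $\gamma$ and $c$. Then $d_{\max}$ and $n$ are also large, since both are at least $L$.

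Put $d_j=\lfloor4^{-j-1}\Delta_j\rfloor$ for $0\le j\le J$. By (6), $\Delta_0\ge L$ and $\Delta_j\ge L^4\Delta_{j-1}$. Hence $d_j\asymp4^{-j}\Delta_j$, and both $d_0$ and the ratios $d_j/d_{j-1}$ are large. Let $\mathcal D_j$ be uniformly random of size $d_j$.

We show that every deterministic zero-error algorithm satisfies
$$\frac{T(\emptyset)}{B(0)}+\sum_{j=0}^{J}2^{-j}\,\frac{\mathbb E[T(\mathcal D_j)]}{B(d_j)}\ge\frac{cL}{2}.\tag{8}$$
For a randomized algorithm with overhead $R$, the left-hand side has mean at most $3R$. So (8) proves the theorem.

We may assume $T(\emptyset)\le LN$. Let $j$ be the smallest index with $F_{J-j}\le1/(4d_j)$. It exists because $F_0=0$. We apply Lemma 4 with
$$k=J-j+1,\qquad d=d_j,\qquad\alpha=L,\qquad\alpha'=c2^jL.$$

*The case $j\ge1$.* By minimality, $F_k>1/(4d_{j-1})$. Hence $F_k-F_{k-1}\ge f:=1/(8d_{j-1})$. Here $s\ge3$, so (6) gives
$$24\le\mu\le\Delta_j/\Delta_{j-1}=L\Delta_j^{1-\kappa}\le LN.$$
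Moreover, $fd_j^\kappa\gtrsim4^{j(1-\kappa)}L\ge2^jL$. Condition (a) therefore holds for small $c$.

*The case $j=0$.* Here $k=s-1$, and we take $f=\frac12$. Since $\Delta_0\le d_2^*$, (6) gives
$$24\le\mu\le\Delta_0=L\Delta_0^{1-\beta^2}\le LN\le d_2^*\le n/4.$$
We also have $F_{k-1}\le\frac14$, $d_0\le d_{\max}/4\le d_{\max}-\gamma-1$, and $d_0^{\beta^2}\asymp L$. Condition (b) therefore holds for small $c$.

In both cases, $T(\mathcal D_j)>c2^jLB(d_j)$ with probability at least $1-\frac14-\frac14$. This proves (8). ∎

### E. Proof of Theorem 5 (Converse with Errors)

Fix $M$ sufficiently large in terms of $\gamma$ and $R$. In this proof only, set
$$\Delta_0=M^3,\qquad\Delta_j=(M^3\Delta_{j-1})^{1/\kappa},\qquad d_j=\lfloor\Delta_j\rfloor,$$
and let $J$ be the largest index with $\Delta_J\le\min\{d_{\max},d_3^*\}$. Then $J=(1+o(1))\log\log d_{\max}/\log(1/\kappa)$.

The intervals $I_j=\big(\frac1{Md_j},\frac1{Md_{j-1}}\big]$, for $1\le j\le J$, are disjoint. So for some $j$, the probability that $I_j$ contains one of $F_1,\dots,F_s$ is at most $s/J$. Let $\mathcal D$ be uniformly random of size $d_j$, and put $\alpha=M^2$ and $\alpha'=MR$. By Markov's inequality, the events $T(\emptyset)>\alpha N$ and $T(\mathcal D)>\alpha'B(d_j)$ each have probability at most $1/M$.

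Now fix the algorithm's randomness so that $T(\emptyset)\le\alpha N$ and no $F_k$ lies in $I_j$. There are two possibilities.

- Suppose that $F_s\le1/(Md_j)$. Then the run is the null run with probability at least $1-1/M$. The success probability is thus at most $1/M+1/\binom n{d_j}\le2/M$.
- Otherwise, some $k$ has $F_{k-1}\le1/(Md_j)$ and $F_k-F_{k-1}\ge f:=1/(2Md_{j-1})$. We have $6M\le\mu\le M^2\Delta_j^{1-\kappa}\le\alpha N$ and $fd_j^\kappa\ge M^2/4$. So Lemma 4(a) applies, and success within $\alpha'B(d_j)$ tests has probability at most $2/M$.

Altogether, $1-\epsilon\le s/J+4/M$. Since $M$ can be arbitrarily large, the theorem follows. ∎

### F. Proof of Theorem 6 (Randomized Algorithm Performance)

Algorithm 2 has zero error, uses at most $s$ stages, and tests each item at most $\gamma$ times. Let $s_0\ge3$ be the least number of stages for which $L\le2$. For $s>s_0$ we can run the algorithm with $s_0$ stages, so assume $s\le s_0\lesssim N$. Step 2 then uses at most $\sum_jt_j+\lceil\log_2n\rceil\lesssim LN$ tests.

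Let $d=|\mathcal D|$. The case $d=0$ is now immediate, so assume $d\ge1$ and write $B=B(d)$. The defectives account for $d\le B$ tests in Step 4. It remains to bound $\mathbb E[Q]$ and the expected number of non-defectives that reach Step 4. We use the identities
$$n\Big(\frac dB\Big)^{\gamma-1}=B,\qquad n\Big(\frac d{LN}\Big)^{\gamma-1}=LB\Big(\frac d{\Delta_0}\Big)^{\gamma\beta^2}.\tag{9}$$

*Two stages.* If $s=2$, then $Q=\lceil LN\rceil$. Each non-defective reaches Step 4 with probability at most $(d/Q)^{\gamma-1}$. For $d\le\Lambda=\Delta_0$, the claim follows from (9). For $d>\Lambda$, we have $\Lambda=d_2^*$, and so $LB\ge N\Lambda^{\beta^2+\beta}=n$. From now on, assume $s\ge3$.

*The estimate.* Let $\xi$ be the smallest label of a defective, and put $\lambda=d\xi$. Then $\mathbb P(\lambda\le u)\le u$ and $\mathbb P(\lambda>u)\le e^{-u}$. Hence $\mathbb E[\lambda^{-\beta}]\lesssim1$ and $\mathbb E[(1+\lambda)^\gamma]\lesssim1$. Since $\widehat d\le1/\xi$, we get $\mathbb E[Q]\lesssim LB$.

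If Step 2 finds a positive pool, the dyadic cuts ensure that $1/\widehat d\le\max\{2\xi,1/n\}$. In that case,
$$Q\gtrsim LB/(1+\lambda).\tag{10}$$

*Items not tested in Step 2.* Given the labels, the expected number of such non-defectives reaching Step 4 is at most $n(d/Q)^{\gamma-1}$. If a positive pool was found, this is $\lesssim(1+\lambda)^\gamma B$ by (9) and (10). Otherwise $\xi>1/\Delta_0$, so $d/\Delta_0<\lambda$, and (9) gives the bound $(1+\lambda)^\gamma LB$. The expectation is therefore $\lesssim LB$.

*Items tested in Step 2.* Let $Z_j$ be the expected number of non-defectives that are tested in window $W_j$ and reach Step 4. Such items exist only on the event $E_j=\{\xi\in W_j\}$. Let $Y_j$ count the defectives labeled in $W_j$, and put $\mu_j=dz_{j-1}$.

Condition on the labels of the defectives, which determine $Q$. On $E_j$, the positive intervals have total length at most $z_{j-1}\min\{1,Y_j/t_j\}$. A non-defective labeled in one of them avoids all negative tests of Step 3 with probability at most $(Y_j/Q)^{\gamma-2}$. By (10),
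$$\frac{Z_j}{LB}\lesssim\frac{nz_{j-1}}{(LB)^{\gamma-1}}\,\mathbb E\Big[\mathbf 1_{E_j}(1+\lambda)^\gamma\,Y_j^{\gamma-2}\min\{1,Y_j/t_j\}\Big].\tag{11}$$

We next show that
$$\mathbb E\big[\mathbf 1_{E_j}(1+\lambda)^\gamma Y_j^{\gamma-1}\big]\lesssim\frac{\mu_j(1+\mu_j)^{\gamma-2}}{1+dz_j}.\tag{12}$$
Write one factor $Y_j$ as a sum of indicators over the defectives $x$. For each $x$, let $\lambda'$ be $d$ times the smallest label of the other defectives, with $\lambda'=1$ if $d=1$. Let $Y'$ count the other defectives labeled in $W_j$. Then
$$\lambda\le\lambda',\qquad Y_j\le1+Y',\qquad\mathbf 1_{E_j}\le\frac{1+\lambda'}{1+dz_j}.$$
The label of $x$ is independent of $(\lambda',Y')$, and lies in $W_j$ with probability at most $z_{j-1}$. The variable $\lambda'$ has bounded moments of each fixed order, and $Y'$ is binomial with mean at most $\mu_j$. The Cauchy–Schwarz inequality now gives (12).

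Combining (11) and (12) with $t_j\ge2^{-j}LN$, we obtain
$$\frac{Z_j}{LB}\lesssim\frac{2^jz_{j-1}\,\mu_j(1+\mu_j)^{\gamma-2}}{L^\gamma d^{\beta(\gamma-1)}(1+dz_j)}.\tag{13}$$

*Summing over the windows.* Note that $z_j\le z_{j-1}/2$ and $2^jz_{j-1}\le2$. If $\mu_j\le1$, then (13) is $\lesssim\mu_j$, and these terms sum to $\lesssim1$.

If $\mu_j>1$, then (6) bounds (13) by a constant times
$$\frac{2^j(z_{j-1}/L)^\gamma d^\beta}{1+dz_j}\lesssim\frac{(2^{-j}d/\Delta_j)^\beta}{1+dz_j}.$$
For $j<J$, the right-hand side is $(dz_j)^\beta/(1+dz_j)$. These terms sum to $\lesssim1$, because $0<\beta<1$ and the $z_j$ decrease at least geometrically. For $j=J$, the right-hand side is at most one provided that $d\le\Lambda$.

The only remaining case is $j=J$ with $\mu_J>1$ and $d>\Lambda$. Then $\Lambda=d_s^*$. Bound the minimum in (11) by one, and apply the Cauchy–Schwarz inequality. Since $z_{J-1}/L\le\Lambda^{-\kappa}$, we get
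$$\frac{Z_J}{LB}\lesssim\frac{nz_{J-1}\mu_J^{\gamma-2}}{(LB)^{\gamma-1}}=N\Big(\frac{z_{J-1}}L\Big)^{\gamma-1}d^{-1/\gamma}\le N\Lambda^{-\kappa(\gamma-1)-1/\gamma}=N\Lambda^{-(1-\kappa)}=1.$$
Hence $\sum_jZ_j\lesssim LB$, and so $\mathbb E[T(\mathcal D)]\lesssim LB(d)$. ∎

## IV. Conclusion

For $\gamma$-divisible items, an order-optimal number of tests takes two stages when $d$ is known. Without any knowledge of $d$, it takes $\Theta(\log\log n)$ randomized stages or $\Theta(n^{1/\gamma})$ deterministic stages. We determined both zero-error trade-offs up to constant factors. It remains open to find the leading constants, to treat $\gamma$ growing with $n$, and to settle the deterministic case in which both $s<\gamma$ and $d_{\max}<n$.
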